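# Noise amplification and critical damping in second order total variation flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when the flow $u_{tt}+\eta u_t+\partial J(u)\ni0$, started at rest from a noisy image on the unit cube, is stable against noise. Here $J$ is the total variation (TV) or the second order total generalized variation (TGV), and $\eta=\eta_0+r/t$ with $\eta_0,r\ge0$. If $r<3$, and in particular for constant damping, suitably chosen noise of arbitrarily small $L^2$ norm on a constant image makes the output at any prescribed time $T$ arbitrarily large. For noise level $\delta$ and large noise energy $M$, the worst error is of exact order $\delta^{r/3}(T^2M)^{(3-r)/6}$. The noise is a pattern of stripes for which the weak solution exists and is unique. If $r\ge3$, every weak solution satisfies a stability estimate. If $r>3$, but not in general if $r=3$, oscillatory noise is also removed. For TV, the threshold $r=3$ decides whether the flow on pixel grids is stable uniformly in the mesh size.

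*Keywords:* image denoising; total variation; total generalized variation; heavy ball; regularization; weak–strong uniqueness; Störmer–Verlet.

*Mathematics Subject Classification:* 35L72, 35R25, 34A60, 65J20, 94A08.

## 1. Introduction.

Many denoising methods use the observed image $u_0$ as the initial value of an evolution equation and stop at a suitable time $T$. Such a method should at least keep a small amount of noise small. For the first order flow $u_t+\partial J(u)\ni0$ of a convex energy this is automatic, because the flow is a contraction in $L^2$. The standard example is the total variation flow [1], which is associated with the model of Rudin, Osher and Fatemi [13].

Equations of second order in time were proposed to preserve edges better and to reduce the number of iterations [12, 5]. Baravdish, Svensson, Gulliksson and Zhang [4] studied a smoothed version of $u_{tt}+\eta u_t-\Delta_pu=0$. They found that $p=1$, the TV case, performs best in their experiments. They also introduced the analogous flow for TGV [7], and left its existence, uniqueness and regularization property open. Dong, Hintermüller and Zhang [9] considered the unsmoothed TV flow in a class of $C^2$ solutions. The solutions below have discontinuous accelerations, and we do not use that theory.

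We study the regularization property of
$$u_{tt}+\eta(t)u_t+\partial J(u)\ni0,\qquad u(0)=u_0,\quad u_t(0)=0,\qquad \eta(t)=\eta_0+\frac rt, \tag{1.1}$$
on $\Omega=(0,1)^N$, where $J$ is TV or TGV and $\eta_0,r\ge0$. The flows of [4, 9] have $r=0$. Linear theory suggests that there is no difficulty. For a quadratic energy, each mode stays below its initial amplitude whatever the damping, and for linear inverse problems second order flows are regularization methods [6, 15]. We show that (1.1) behaves differently. Let $\bar u$ be the exact image, with $J(\bar u)<\infty$, and let $\|u_0-\bar u\|_{L^2}\le\delta$.

* **If $r<3$, the flow can amplify noise without bound.** Take $\bar u=0$, fix any $\delta,T>0$, and let $M$ be large. The largest value of $\|u(T)\|_{L^2}$ over weak solutions with $J(u_0)\le M$ lies between two constant multiples of $\delta^{r/3}(T^2M)^{(3-r)/6}$. Hence no a priori stopping rule gives a regularization method.
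* **If $r\ge3$, it cannot.** Every weak solution satisfies $\|u(T)-\bar u\|_{L^2}\le C(\delta+T\sqrt{J(\bar u)})$, where $C$ depends on $r$ and $\eta_0T$.
* **If $r>3$, oscillatory noise is removed.** The term $\delta$ improves to $\delta(\lambda/T^2)^\gamma$, where $\gamma>0$ and $\lambda$ is the size of the noise in the norm dual to $J$. For $r=3$ no such improvement holds.

The main result is the lower bound, Theorem 4.6. It is not caused by a loss of uniqueness: for the noise that we construct, (1.1) has exactly one weak solution. The instability is also present on pixel grids. For constant damping, the TV flow on a fine grid of mesh size $h$ can amplify noise by a factor of order at least $h^{-1/2}$.

The number 3 is familiar from optimization. Su, Boyd and Candès [14] found it for the continuous form of Nesterov's method, and the range $r<3$ was analyzed in [2, 3]. Our upper bounds use the Lyapunov functions of [14, 3]. The first two are direct adaptations, while the third needs an additional estimate in the dual norm. The closest negative result that we know is [16], where, for each $0<r<3$, a specially designed convex function on $\mathbb R^2$ with an unbounded set of minimizers is shown to have an unbounded trajectory. In our problem the functional is prescribed, the time is finite, and only the noise can be chosen. We must therefore find, within the dynamics of TV itself, a mechanism that transfers a fixed fraction of the available energy from fine scales to a coarse scale.

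The results concern the unsmoothed flow, so they do not contradict the statements in [4] for fixed smoothing parameters. The lower bounds are worst case bounds. We do not prove the existence of weak solutions for arbitrary data in the continuum.

Section 2 treats existence and uniqueness. Section 3 contains the upper bounds, and Section 4 the construction of the amplified noise. Stopping rules and the discrete flow are discussed in Section 5, and Section 6 concludes.

## 2. Well-posedness of the model for striped images.

Let $H$ be $L^2(\Omega)$, $N\ge1$, or its subspace of functions that are constant on the pixels of a uniform grid of mesh size $h$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm. The functional $J:H\to[0,\infty]$ is convex and lower semicontinuous, with $J(0)=0$ and $J(sv)=|s|J(v)$. Our examples are $\mathrm{TV}(v)=|Dv|(\Omega)$, its forward difference version $\mathrm{TV}_h(v)=h^N\sum|\nabla_hv|$, and
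$$\mathrm{TGV}(v)=\sup\Big\{\int_\Omega v\,\operatorname{div}^2\sigma\,dx:\ \sigma\in C_c^2(\Omega;\mathbb R^{N\times N}_{\rm sym}),\ |\sigma|\le\beta,\ |\operatorname{div}\sigma|\le1\Big\}.$$
Here $\beta>0$, and the first order weight has been normalized to one. The dual norm $\|e\|_*$ is the least $\lambda$ such that $\langle e,v\rangle\le\lambda J(v)$ whenever $J(v)<\infty$. For TV it is Meyer's norm of oscillating patterns [10].

Positive constants $c,C$ depend only on $r$, on an upper bound for $\eta_0T$, and, for TGV, on $\beta$. We put $\operatorname{sgn}0=[-1,1]$ and
$$L=\frac{d^2}{dt^2}+\eta\frac d{dt},\qquad m(t)=t^re^{\eta_0t}.$$
If $Ly=f$ is bounded and $\dot y(0)=0$, then $\dot y(t)=m(t)^{-1}\int_0^tmf$. The solution of $L\phi=1$, $\phi(0)=\dot\phi(0)=0$, satisfies
$$e^{-\eta_0t}\frac t{r+1}\le\dot\phi(t)\le\frac t{r+1}. \tag{2.1}$$

**Definition 2.1.** Let $J(u_0)<\infty$. A *weak solution* of (1.1) is a locally Lipschitz curve $u:[0,\infty)\to H$ with weakly continuous derivative, $u(0)=u_0$ and $\dot u(0)=0$, such that $E:=\frac12\|\dot u\|^2+J(u)\le J(u_0)$ and, in the sense of distributions on $(0,\infty)$,
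$$\dot E\le-\eta\|\dot u\|^2, \tag{2.2}$$
$$\Big(\frac d{dt}+\eta\Big)\langle\dot u,u-v\rangle\le\|\dot u\|^2+J(v)-J(u)\qquad\text{whenever }J(v)<\infty. \tag{2.3}$$

Inequality (2.3) is the subgradient inequality for $-Lu$. Replacing $v$ by $\pm sv$ and letting $s\to\infty$ gives
$$|L\langle u,v\rangle|\le J(v),\qquad\text{and hence}\qquad\|u(t)-u_0\|_*\le\phi(t). \tag{2.4}$$

**Lemma 2.2.** *In a finite dimensional Hilbert space with $J$ finite, (1.1) has a solution in $W^{2,\infty}_{\rm loc}$ for every $u_0$. Every such solution is a weak solution, with equality in (2.2).*

*Proof.* Mollify $J$. The gradients are Lipschitz and uniformly bounded, so Picard iteration solves the integrated equation. The accelerations are uniformly bounded on bounded intervals. A subsequence converges in $C^1_{\rm loc}$, and the forces converge weakly-$*$. The limit solves (1.1), since $\partial J$ has a closed graph and convex values. The chain rule for convex functions gives the energy identity, and (2.3) follows from the definition of $\partial J$. ∎

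Divide $(0,1)$ into $n$ equal intervals. Divide the first into cells of relative lengths $\mu_0,\dots,\mu_d$, with $\sum\mu_i=1$, and continue this partition by reflection. Let $\mathcal S$ be the space of functions of $x_1$ that take the same value $v_i$ on all copies of the $i$th cell. Let $\Pi$ be the orthogonal projection onto $\mathcal S$, and put $[v]_j=v_j-v_{j-1}$.

**Lemma 2.3.** *Suppose that $J=\mathrm{TV}$, or that $J=\mathrm{TV}_h$ and the cells end at grid points, or that $J=\mathrm{TGV}$ and $n\ge1/\beta$ is even. Then*
$$J(v)\ge J(\Pi v)=n\sum_{j=1}^d\big|[\Pi v]_j\big|\qquad(v\in H). \tag{2.5}$$

*Proof.* Take $z_1,\dots,z_d\in[-1,1]$ and $z_0=z_{d+1}=0$. Interpolate these values linearly between the cell boundaries of the first interval, and extend by odd reflections to a function $z(x_1)$. Then $\zeta(z):=-z'$ belongs to $\mathcal S$, and
$$\langle\zeta(z),v\rangle=n\sum_jz_j[\Pi v]_j. \tag{2.6}$$
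For TV and $\mathrm{TV}_h$, integration or summation by parts gives $\langle\zeta(z),v\rangle\le J(v)$.

For TGV, let $\psi(x_1)=\int_0^{x_1}z$. Then $|\psi|\le1/n\le\beta$ and $|\psi'|\le1$. Since $n$ is even, $\psi$ and $\psi'$ vanish at $0$ and $1$. By compressing and mollifying, we approximate $\psi$ in $H^2$ by functions $\psi_k\in C_c^\infty(0,1)$ with the same bounds. The test fields $-\chi_k(x_2,\dots,x_N)\psi_k(x_1)\,e_1\otimes e_1$, with cutoffs $\chi_k\uparrow1$, give the same inequality.

Taking the supremum over $z$ yields $J(v)\ge n\sum|[\Pi v]_j|$. On $\mathcal S$ the right-hand side equals $\mathrm{TV}(v)$, and $J\le\mathrm{TV}$ there. ∎

**Theorem 2.4.** *Assume (2.5), and let $u_0\in\mathcal S$. Then (1.1) has exactly one weak solution. It stays in $\mathcal S$, satisfies the energy identity, and solves*
$$\mu_iLu_i=n(z_{i+1}-z_i),\qquad z_j\in\operatorname{sgn}[u]_j,\qquad z_0=z_{d+1}=0. \tag{2.7}$$
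*It depends continuously, in $C^1_{\rm loc}$, on $u_0\in\mathcal S$.*

*Proof.* **Existence.** Lemma 2.2, applied in $\mathcal S$, gives a solution $y$ of (2.7). By (2.5) and (2.6), $\zeta(z)$ is a subgradient of $J$ on all of $H$. Thus $y$ is a weak solution.

**Uniqueness.** We use a relative energy, as in [8]. Suppose that a weak solution $u$ agrees with $y$ on $[0,t_*]$, where $t_*\ge0$. We construct a curve $U$, depending only on $y$, such that $u=U$ shortly after $t_*$. The same conclusion then applies to $y$, and uniqueness follows by continuation.

Choose $\hat z_j=\operatorname{sgn}[y(t_*)]_j$ if this jump is nonzero. Otherwise choose $\hat z_j=\operatorname{sgn}[\dot y(t_*)]_j$ if that jump is nonzero. Choose the remaining $\hat z_j\in[-1,1]$ to minimize $\|\zeta(\hat z)\|$, and put $\hat\zeta=\zeta(\hat z)$. By (2.6), the optimality condition for the remaining indices is $\hat z_j\in\operatorname{sgn}(-[\hat\zeta]_j)$.

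Let $U$ solve $LU=-\hat\zeta$ with the Cauchy data of $y$ at $t_*$. On a short interval $[t_*,t_*+\epsilon]$ we have $\hat z_j\in\operatorname{sgn}[U]_j$ for every $j$. Moreover, for each $j$, either $|[U]_j|$ is bounded away from zero or $\hat z_j\in\operatorname{sgn}[\dot U]_j$.

By (2.4), $L\Pi u=-\zeta(z)$ with $|z_j(t)|\le1$. Put $w=u-U$ and
$$D=\langle\hat\zeta-\zeta(z),U\rangle=n\sum_j|z_j-\hat z_j|\,\big|[U]_j\big|.$$
The alternative above gives $\langle\zeta(z)-\hat\zeta,\dot U\rangle\le KD$ for some constant $K$, since the indices of the second kind contribute nonpositive terms.

The function $R=\frac12\|\dot w\|^2+J(u)-\langle\hat\zeta,u\rangle$ satisfies $R\ge\frac12\|\dot w\|^2$ and $R(t_*)=0$. Expanding it and using (2.2), we obtain
$$R(t)\le\int_{t_*}^t\Big(-\eta\|\dot w\|^2+\langle\zeta(z)-\hat\zeta,\dot U\rangle\Big)\le K\int_{t_*}^tD.$$
This holds first for almost every $t$, and then for every $t$ by lower semicontinuity. On the other hand, (2.3) with $v=0$ gives
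$$\Big(\frac d{dt}+\eta\Big)\langle\dot w,w\rangle\le\|\dot w\|^2-D.$$
Let $S$ be the supremum of $\|\dot w\|$ on $[t_*,t_*+\epsilon]$. Then $|\langle\dot w,w\rangle|\le(t-t_*)S^2$, and $\eta(t)(t-t_*)\le r+\eta_0\epsilon$. Consequently
$$\tfrac12S^2\le K(2+r+\eta_0\epsilon)\,\epsilon S^2,$$
so $S=0$ for small $\epsilon$.

Continuous dependence follows from uniqueness and the compactness used in Lemma 2.2. ∎

## 3. Regularization property of the damped flow.

The following bounds hold for every $J$ as in Section 2. In particular, they are uniform over all pixel grids.

**Theorem 3.1.** (Upper bounds) *Let $u$ be a weak solution, $J(\bar u)<\infty$, $\|u_0-\bar u\|\le\delta$ and $T>0$.*

(i) *If $0\le r<3$ and $J(u_0)\le M$, then*
$$\|u(T)-\bar u\|\le C\Big(\delta+T\sqrt{J(\bar u)}+\delta^{r/3}(T^2M)^{(3-r)/6}\Big).$$

(ii) *If $r\ge3$, then*
$$\|u(T)-\bar u\|\le C\big(\delta+T\sqrt{J(\bar u)}\big),\qquad J(u(T))\le(1+C\eta_0T)J(\bar u)+C\delta^2/T^2.$$

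(iii) *If $r>3$, there is $\gamma=\gamma(r)>0$ such that $\|u_0-\bar u\|_*\le\lambda$ implies*
$$\|u(T)-\bar u\|\le C\Big(\delta(\lambda/T^2)^\gamma+T\sqrt{J(\bar u)}\Big).$$

*Proof.* We may assume that $\delta,M,\lambda>0$. Put $w=u-\bar u$ and $\bar J=J(\bar u)$. For $0<q\le2r/3$ define, following [14, 3],
$$\mathcal L_q=t^q(J(u)+\bar J)+\tfrac12t^{q-2}\|t\dot u+qw\|^2+\tfrac q2t^{q-2}(r+1-2q+\eta_0t)\|w\|^2.$$
Equivalently,
$$\mathcal L_q=t^q(E+\bar J)+qt^{q-1}\langle\dot u,w\rangle+\tfrac q2t^{q-2}(r+1-q+\eta_0t)\|w\|^2.$$
Differentiate this expression using (2.2) and (2.3). The terms containing $\langle\dot u,w\rangle$ cancel, and $\|\dot u\|^2$ has the coefficient $t^{q-1}(\frac32q-r-\eta_0t)\le0$. Hence
$$\dot{\mathcal L}_q\le2qt^{q-1}\bar J+\tfrac q2t^{q-3}\big[(q-2)(r+1-q)+(q-1)\eta_0t\big]\|w\|^2. \tag{3.1}$$
We may integrate from almost every initial time to any later time, by lower semicontinuity.

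**Case (i).** We have $\|\dot u\|\le\sqrt{2M}$, which settles $r=0$. For $r>0$, take $q=2r/3$ and $t_1=\delta/\sqrt M$. If $t\le2t_1$, then $\|w\|\le4\delta$. We may therefore assume $T>2t_1$, and then $\mathcal L_q\le Ct_1^q(M+\bar J)$ on $[t_1,2t_1]$.

Since $r+1-2q=1-r/3>0$, we have $\mathcal L_q\ge ct^{q-2}\|w\|^2$. Since $q<2$, (3.1) gives $\dot{\mathcal L}_q\le2qt^{q-1}\bar J+C\eta_0\mathcal L_q$. Grönwall's lemma yields
$$T^{q-2}\|w(T)\|^2\le C(t_1^qM+T^q\bar J),$$
which is (i).

**Case (ii).** Take $q=2$ and integrate from zero:
$$t^2J(u)+\tfrac12\|t\dot u+2w\|^2\le(r-1)\delta^2+t^2\bar J+\eta_0\int_0^t\|w\|^2. \tag{3.2}$$
The identity $\frac d{dt}(t^2w)=t(t\dot u+2w)$ shows that $2\|w(t)\|^2$ is bounded by the right-hand side of (3.2). Grönwall's lemma gives the first estimate, and (3.2) then gives the second.

**Case (iii).** Take $q=\min\{5/2,(r+1)/2\}$, so that $2<q\le2r/3$. Put $t_1=\sqrt{8\lambda}$. By (ii), we may assume $T>2t_1$. From (2.1) and (2.4), $\|w(t)\|_*\le\lambda+t^2/8$. For $t\ge t_1$ it follows that
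$$\|w\|^2\le\|w\|_*J(w)\le\tfrac14t^2(J(u)+\bar J),$$
and therefore
$$\mathcal L_q\ge\tfrac12\big[8+q(r+1-2q)\big]t^{q-2}\|w\|^2.$$
Inserting this into (3.1), we obtain
$$\dot{\mathcal L}_q\le2qt^{q-1}\bar J+\Big(\frac{\omega(q-2)}t+C\eta_0\Big)\mathcal L_q,\qquad\omega=\frac{q(r+1-q)}{8+q(r+1-2q)}.$$
Here $\omega<1$, because $q^2<8$. On $[t_1,2t_1]$, (3.2) and (ii) give $\mathcal L_q\le Ct_1^{q-2}(\delta^2+t_1^2\bar J)$. Grönwall's lemma now yields
$$\|w(T)\|^2\le C\big(\delta^2(t_1/T)^{(1-\omega)(q-2)}+T^2\bar J\big).$$
This proves (iii) with $\gamma=(1-\omega)(q-2)/4$. ∎

**Remark 3.2.** Part (iii) applies to independent Gaussian pixel noise of fixed variance, with $N=2$ and $J=\mathrm{TV}_h$. Absorb the mean of the noise into $\bar u$. Partial sums along the rows, and partial sums of the row means, represent the rest as a discrete divergence of a Gaussian field with variances $O(h)$. A union bound gives $\lambda=O(\sqrt{h\log(1/h)})$ with probability tending to one. If $J(\bar u)$ stays bounded and $T=h^{1/8}$, the error tends to zero in probability as $h\to0$, although $\delta$ does not.

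## 4. Amplification of noise.

We use two thin cells between two wide ones. The thinnest cell oscillates and acts as a clock. The other thin cell is driven by the clock and is kept near an asymmetric motion. The asymmetry produces a force of fixed average sign on the wide cells. We keep the solution near this motion by choosing one initial value, using the method of stretching along paths; see, for example, [11].

Until Theorem 4.6, let $T=1$, and consider (2.7) with $n=1$ and four cells:
$$\mu_0Ly_0=z_1,\qquad\mu Ly_1=z_2-z_1,\qquad\kappa\mu Ly_2=z_3-z_2,\qquad\mu_3Ly_3=-z_3. \tag{4.1}$$
Here $z_j\in\operatorname{sgn}(y_j-y_{j-1})$ and $\mu_0,\mu_3\ge1/4$. The system starts at rest from
$$y_0=y_3=0,\qquad y_1=\xi\,\frac{\rho^2}{\mu},\qquad y_2=\frac{\rho^2}{\kappa\mu},\qquad-1\le\xi<0. \tag{4.2}$$
The mass ratio $\kappa\le1$ will be a small constant. The time scale $\rho$ is small, $\mu\le\rho^2$, and $\xi$ is the shooting parameter. We have
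$$|y_0|,|y_3|\le2t^2,\qquad\frac{2\rho^2}{\kappa\mu}\le E(0)\le\frac{4\rho^2}{\kappa\mu}. \tag{4.3}$$
The mean force $f=\frac12(z_2+z_3)$ satisfies the exact identity
$$LQ=-f,\qquad Q=\mu_3y_3+\tfrac12\kappa\mu y_2. \tag{4.4}$$

### 4.1. A cycle of the limit system

We first study
$$Y''\in(-1)^k-\operatorname{sgn}Y\qquad\text{for }k<s<k+1. \tag{4.5}$$
A state with $Y<0$ is described by the coordinates
$$a=-Y',\qquad b=\sqrt{Y'^2-4Y}.$$
On the rectangle $\mathcal R=[-0.015,\,0.03]\times[0.25,\,0.29]$, define $g>0$, $\tilde g$, $\tilde b$ and $\tilde a$ successively by
$$g^2=b(4-2a-b),\qquad\tilde g=2-g,\qquad\tilde g(1-\tilde b)=g(1-b),\qquad\tilde g^2=\tilde b(4-2\tilde a-\tilde b). \tag{4.6}$$
On $\mathcal R$ we have $0.96<g<1.042$ and $0.18<\tilde b<0.35$, so these functions are continuous. Put
$$\mathcal K=\{(a,b)\in\mathcal R:|\tilde a|\le0.01\}.$$

**Lemma 4.1.** *On the side $b=0.25$ of $\mathcal R$ we have $\tilde a>0.01$, and on the side $b=0.29$ we have $\tilde a<-0.01$. If $(a,b)\in\mathcal K$, then $0.25<\tilde b<0.29$. The solution of (4.5) with this initial state has only simple zeros in $[0,6]$. It satisfies $Y(6)<0$, its state at $s=6$ is*
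$$(a^+,b^+)=\Big(-\tilde a,\ \sqrt{\tilde b^2-4\tilde a}\Big), \tag{4.7}$$
*and $\sum_{k=1}^6Y(k)\le-0.2$.*

*Proof.* From (4.6), $g=2(1-\tilde b)/(2-b-\tilde b)$. Thus $a=A(b,\tilde b)$ and $\tilde a=A(\tilde b,b)$, where
$$A(x,y)=2-\frac x2-P(x,y),\qquad P(x,y)=\frac{2(1-y)^2}{x(2-x-y)^2}.$$
On $[0.18,0.35]^2$, $A$ increases with $y$. It also increases with $x$, since there
$$\partial_xA=-\frac12+P\Big(\frac1x-\frac2{2-x-y}\Big),\qquad P>0.89,\qquad\frac1x-\frac2{2-x-y}>1.$$
We need just two values:
$$A(0.25,0.29)=1.875-\frac{1.0082}{0.5329}<-0.016,\qquad A(0.29,0.25)=1.855-\frac{1.125}{0.618164}>0.035.$$
For $(a,b)\in\mathcal R$, it follows that $\tilde b\ge0.29$ implies $\tilde a>0.035$, and that $\tilde b\le0.25$ implies $\tilde a<-0.016$. If $b=0.25$, then $a\ge-0.015$ forces $\tilde b>0.29$. If $b=0.29$, then $a\le0.03$ forces $\tilde b<0.25$. This proves the assertions about the sides and about $\tilde b$.

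Now let $(a,b)\in\mathcal K$. Initially $Y=(s-a/2)^2-b^2/4$. It crosses zero at $s=(a+b)/2$ with velocity $b$, and moves uniformly until $s=1$. Then $Y''=-2$ until $s=1+(b+g)/2<2$, when $Y$ crosses zero with velocity $-g$. It moves uniformly until $s=2$, and $Y''=2$ on $(2,3)$. Using (4.6), we find
$$Y(1)=\frac{g^2-b^2}4,\qquad Y(2)=-\frac{g(\tilde g-b)}2,\qquad Y(3)=-\frac{\tilde g(g-\tilde b)}2,\qquad Y'(3)=\tilde g.$$
In particular, $Y<0$ on $[2,3]$ by convexity.

Equation (4.5) is invariant under $s\mapsto5-s$. The last two formulas show that $Y(5-s)$, $0\le s\le2$, is the motion just described, with $(\tilde a,\tilde b,\tilde g)$ in place of $(a,b,g)$. Therefore
$$Y(4)=\frac{\tilde g^2-\tilde b^2}4,\qquad Y(5)=\frac{\tilde a^2-\tilde b^2}4,\qquad Y'(5)=\tilde a.$$
The motion on $(5,6)$ is uniform, because $Y(5)<0$ and $Y(5)+\tilde a<-0.005$. This gives (4.7). Finally, $g+\tilde g=2$ and $g\tilde g>0.998$, so
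$$\sum_{k=1}^6Y(k)\le\frac{g^2+\tilde g^2}4-g\tilde g+\frac{bg+\tilde b\tilde g}2\le1.29-\frac32g\tilde g<-0.2.\qquad∎$$

We shall twice pass to a limit in (4.1) after rescaling. In both cases the rescaled thin cells have bounded accelerations, so subsequences converge in $C^1$ to solutions of the limit inclusion. A solution of the limit inclusion with only simple zeros is determined by its initial state, since any other solution must cross each zero in the same way. This identifies the limit.

Call $t>0$ a *tick* if $y_2(t)=0$ and $\dot y_2(t)>0$. At a tick, put $\tau=\kappa\mu\dot y_2(t)$ and
$$X(s)=\frac{\kappa\mu}{\tau^2}y_2(t+\tau s),\qquad Y(s)=\frac\mu{\tau^2}y_1(t+\tau s),\qquad W_i(s)=\frac\mu{\tau^2}y_i(t+\tau s)\quad(i=0,3).$$
The *state of the tick* is the pair $(a,b)$ associated with $(Y(0),Y'(0))$.

**Lemma 4.2.** *There is $\theta\in(0,1)$, depending only on $r$ and the bound for $\eta_0$, with the following property. Let $t\le1$ be a tick with state in $\mathcal K$, and suppose that*
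$$\kappa\le\theta,\qquad\tau\le\theta t,\qquad\mu\le\theta\tau^2. \tag{4.8}$$
*Then $y_2$ has exactly one zero $t^+$ in $[t+5.5\tau,\,t+6.5\tau]$. It is a tick, and its state differs from (4.7) by less than $0.004$ in each coordinate. Moreover,*
$$\int_t^{t^+}m\,\Big(f-\frac\kappa{40}\Big)\ge0. \tag{4.9}$$

*Proof.* Consider any sequence of such ticks with $\theta\to0$. We may assume that their states converge in $\mathcal K$. On $[0,7]$ the rescaled equations are
$$X''+\tau\eta X'=z_3-z_2,\qquad Y''+\tau\eta Y'=z_2-z_1,$$
with
$$z_1\in\operatorname{sgn}(Y-W_0),\qquad z_2\in\operatorname{sgn}(X-\kappa Y),\qquad z_3\in\operatorname{sgn}(\kappa W_3-X).$$
We have $X(0)=0$ and $X'(0)=1$. Also $\tau\eta\to0$ and $W_i\to0$ uniformly, by (4.8) and (4.3).

The limit of $X$ solves $X''\in-2\operatorname{sgn}X$. It has zeros at the integers $k$, with slopes $(-1)^k$. Hence $Y$ converges in $C^1[0,6]$ to a solution $Y_*$ from Lemma 4.1. This proves the assertions about $t^+$ and its state.

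The force
$$f=\tfrac12\big(\operatorname{sgn}(X-\kappa Y)-\operatorname{sgn}(X-\kappa W_3)\big)$$
vanishes unless $X$ lies between $\kappa Y$ and $\kappa W_3$. This happens only within distance $O(\kappa)$ of a zero of $X$. Near the $k$th zero,
$$|X'|=1+o(1),\qquad Y=Y_*(k)+o(1),\qquad W_3=o(1).$$
Using $X/\kappa$ as the variable of integration, we see that this zero contributes $\kappa(-Y_*(k)+o(1))$ to $\int f\,ds$, for $1\le k\le5$.

At the two ends of the cycle we use $Y_*(0)<0$ and $Y_*(6)<0$. Just after the initial zero $X>0$, and the contribution is $o(\kappa)$. Just before the final zero $X<0$, and the contribution is $\kappa(-Y_*(6)+o(1))$. Over the whole cycle, therefore,
$$\int f\,ds\ge\kappa(0.2-o(1)),\qquad\int|f|\,ds=O(\kappa).$$
The cycle has length $6+o(1)$, and $m(t+\tau s)/m(t)\to1$ uniformly on it. Since $0.2/6>1/40$, (4.9) holds for all sufficiently late terms of the sequence. The lemma follows by contradiction. ∎

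### 4.2. Starting from rest

A continuous path *crosses* $\mathcal R$ if it lies in $\mathcal R$ and joins the sides $b=0.25$ and $b=0.29$. Fix $\theta$ as in Lemma 4.2.

**Lemma 4.3.** *There is a constant $\kappa\le\theta$, with $1/\kappa\in\mathbb N$, such that the following holds for $\rho\le c$ and $\mu\le\rho^2$. On some compact interval $\Gamma_1\subset[-1,0)$, there are ticks $t_1(\xi)\in[3\rho/\theta,\,C\rho]$, continuous in $\xi$, whose states cross $\mathcal R$.*

*Proof.* Rescale around $t=0$, with $\rho$ in place of $\tau$. As $\kappa,\rho,\mu\to0$, the limit system is
$$X''+\frac rsX'\in-2\operatorname{sgn}X,\qquad Y''+\frac rsY'\in\operatorname{sgn}X-\operatorname{sgn}Y,$$
starting at rest from $X=1$, $Y=\xi$.

The energy $e=\frac12X'^2+2|X|$ satisfies $-2re/s\le e'\le0$, so it stays positive and all zeros of $X$ are simple. The function $X$ cannot have a fixed sign on a half-line, since $(s^rX')'=-2s^r\operatorname{sgn}X$. Thus its zeros form a sequence $s_i\uparrow\infty$. Put $s_0=0$ and $V_i=|X'(s_i)|\le2$ for $i\ge1$. Measure time in units of $V_i$ and amplitude in units of $V_i^2$. The damping after $s_i$ is then at most $2r/s_i$. Consequently
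$$(s_{i+1}-s_i)/V_i\to1,\qquad V_{i+1}/V_i\to1.$$

Call $Y$ *outgoing at $s_i$* if $(-1)^iY(s_i)<0$, $(-1)^iY'(s_i)\le0$, and its earlier zeros are simple. This holds at $s_0$. From an outgoing state, $(-1)^iY$ is driven by the force $2$ until it crosses zero, and then by the force $0$ until $s_{i+1}$. Thus a sufficiently small outgoing state at $s_i$ leads to a small outgoing state at $s_{i+1}$. For each fixed $i$, $Y$ is therefore outgoing at $s_i$ when $|\xi|$ is small, and its state there tends to zero with $\xi$.

For an outgoing state, put
$$a_i=\frac{|Y'(s_i)|}{V_i},\qquad b_i^2=\frac{Y'(s_i)^2+4|Y(s_i)|}{V_i^2}.$$
Suppose that $b_i\le0.3$. Below, $o(1)$ refers to $i\to\infty$, uniformly in the state. In the above units, $Y'^2+4|Y|$ changes only by a factor $1+o(1)$ before the next zero of $Y$, and the acceleration has modulus $2+o(1)$. That zero is therefore reached within time $(1+o(1))b_i$, with speed $(1+o(1))b_i$. The subsequent motion is uniform up to a factor $1+o(1)$. So $Y$ is outgoing at $s_{i+1}$, and
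$$a_{i+1}=(1+o(1))b_i,\qquad b_{i+1}^2\ge4(1-b_i-o(1))\,a_{i+1}.$$
Hence there is $i_0$ such that, for $i\ge i_0$ and $b_i\le0.3$,
$$b_{i+1}^2\ge2.7\,b_i\ge9b_i^2. \tag{4.10}$$
If also $b_{i+1}\le0.3$, then $b_i\le0.1$, and $a_{i+1}\le0.09/3.5<0.026$.

Choose $\xi_0\in(-1,0)$ so that $Y$ is outgoing at $s_{i_0}$, with $b_{i_0}\le0.1$, for all $\xi\in[\xi_0,0)$. By (4.10), the solution with $\xi=\xi_0$ has $b_i>0.3$ at some first index. Fix a larger even index $k$ with $s_k\ge4/\theta$.

Now decrease $\xi$ from zero until one of $b_{i_0},\dots,b_k$ first equals $0.3$. This happens before $\xi_0$ is reached. By (4.10), it is $b_k$ that reaches this value. We obtain a compact interval of parameters on which $(a_k,b_k)$ lies in $[0,0.026]\times[0.24,0.3]$ and joins $b=0.24$ to $b=0.3$.

All zeros up to $s_k$ are simple, so the rescaled solutions of (4.1) converge in $C^1$ up to slightly beyond $s_k$, uniformly on this interval. For small $\kappa$ and $\rho$, they have a tick near $t=\rho s_k$ whose state is close to $(a_k,b_k)$. The tick is continuous in $\xi$, by Theorem 2.4 and transversality. A subinterval gives the required crossing. ∎

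From now on, $\kappa$ is fixed. The last condition in (4.8) requires a lower bound on the energy, and this is where the exponent $2r/3$ enters.

**Lemma 4.4.** *If $\rho\le c$ and $E(0)\rho^{2r/3}\ge C$, then $E(t)\ge cE(0)\rho^{2r/3}$ on $[0,1]$, for every $\xi\in[-1,0)$.*

*Proof.* Put $I=\langle y,\dot y\rangle$. By homogeneity,
$$\dot E=-\eta\|\dot y\|^2,\qquad\dot I+\eta I=\tfrac32\|\dot y\|^2-E.$$
Hence $F=E+\frac23\eta I$ satisfies
$$\dot F=-\tfrac23\eta F+\big(\tfrac23\dot\eta-\tfrac29\eta^2\big)I. \tag{4.11}$$
By (4.3), $|y_1|,|y_2|\le E+2t^2$ and $\mu E\le C\rho^2$. Thus $\|y\|\le C(\sqrt\mu\,E+t^2)$. Together with $\|\dot y\|\le\sqrt{2E}$, this gives
$$|I|\le CE\big(\rho+t^2/\sqrt E\big).$$
On $(0,1]$ we have $\eta\le C/t$ and $|\dot\eta|\le C/t^2$. Choose a large constant $\Lambda$. As long as $\Lambda\rho\le t\le1$ and $E\ge\Lambda$, we have $E/2\le F\le2E$, and (4.11) yields
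$$\Big|\frac d{dt}\log\big(m^{2/3}F\big)\Big|\le C\Big(\frac\rho{t^2}+1\Big).$$
The right-hand side has a bounded integral over $[\Lambda\rho,1]$. Therefore $E(t)\ge cE(\Lambda\rho)\rho^{2r/3}$ as long as $E\ge\Lambda$.

For early times, (4.1) gives $\|\dot y\|^2\le Ct^2/\mu\le CE(0)t^2/\rho^2$. Hence $E(c\rho)\ge E(0)/2$. The inequality $\dot E\ge-2\eta E$ then gives $E(\Lambda\rho)\ge cE(0)$. If $E(0)\rho^{2r/3}$ is large enough, the resulting lower bound exceeds $\Lambda$, so it persists up to $t=1$. ∎

### 4.3. The lower bound

**Proposition 4.5.** *There is a constant $B\ge1$ such that, if $\rho\le c$ and $\mu=\rho^{2+2r/3}/B$, then some $\xi\in[-1,0)$ gives $|y_3(1)|\ge c$.*

*Proof.* By (4.3), $E(0)\rho^{2r/3}\ge2B/\kappa$. Using Lemma 4.4, fix $B$ so large that $E\ge8+1/(\kappa\theta)$ on $[0,1]$.

We first check (4.8) at any tick $t\in[3\rho/\theta,1]$ with state in $\mathcal R$. We have $\tau^2\le2\kappa\mu E(0)\le8\rho^2$, so $\tau\le3\rho\le\theta t$. Each wide cell has kinetic energy at most $2t^2$. At the tick, $J(y)\le2|y_1|+4t^2$. Hence
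$$E\le\frac{\tau^2}{2\kappa\mu}+\frac{\tau^2b^2}{2\mu}+8\le\frac{\tau^2}{\kappa\mu}+8,$$
which gives $\mu\le\theta\tau^2$.

Starting with Lemma 4.3, we construct nested compact intervals $\Gamma_k$ and continuous ticks $t_k(\xi)$ whose states cross $\mathcal R$. We stop as soon as $t_k(\xi)\ge1$ for some $\xi\in\Gamma_k$.

If we have not stopped, Lemma 4.1 gives a subinterval on which the states lie in $\mathcal K$ and $\tilde a$ runs from $0.01$ to $-0.01$. Define $t_{k+1}=t_k^+$ there, by Lemma 4.2. This tick is continuous in $\xi$ by transversality. At the two ends of the subinterval, (4.7) gives
$$b^+\le\sqrt{0.29^2-0.04}=0.21,\qquad b^+\ge\sqrt{0.25^2+0.04}>0.32,$$
respectively. The new states also satisfy $|a|\le0.014$. They therefore cross $\mathcal R$ on a further subinterval $\Gamma_{k+1}$.

Each step advances time by at least $5\sqrt{\mu/\theta}$, so the construction stops. For the resulting $\xi$, the interval $[t_1,1]$ is covered by cycles that satisfy (4.9) and have length at most $21\rho$. Since $m$ is nondecreasing, $|f|\le1$ and $t_1\le C\rho$, we obtain
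$$\int_0^tm\,\Big(f-\frac\kappa{40}\Big)\ge-C\rho\,m(t)\qquad(0\le t\le1).$$
By (4.4), $-\dot Q\ge\frac\kappa{40}\dot\phi-C\rho$. Moreover, $\kappa\mu|y_2|\le C\rho^2$ by (4.3). Thus
$$-\mu_3y_3(1)\ge\frac\kappa{40}\phi(1)-C\rho,$$
and (2.1) completes the proof. ∎

We can now prove the main result.

**Theorem 4.6.** (Lower bound) *Let $J$ be TV or TGV, and let $r\ge0$ and $\delta,T>0$. Suppose that $0<\rho\le c$ and $\delta\rho^{r/3-1}\ge CT^2$. Then there is a step function $u_0$ of $x_1$, with mean zero and*
$$\|u_0\|\le\delta,\qquad J(u_0)\le\frac{\delta^2}{\rho^2T^2},\qquad\|u_0\|_*\le C\rho^2T^2,$$
*for which (1.1) has exactly one weak solution, and this solution satisfies*
$$\|u(T)\|\ge c\,\delta\rho^{r/3-1}.$$

*Proof.* Let $y$ be given by Proposition 4.5, with $\mu_0=\mu_3$ and with $\eta_0T$ in place of $\eta_0$. Its mean $\bar y=(1+\xi)\rho^2$ is constant in time. On the partition with $n$ reflected copies, put
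$$u_i(t)=nT^2\big(y_i(t/T)-\bar y\big).$$
This solves (2.7). If $n\ge1/\beta$ is even, Lemma 2.3 and Theorem 2.4 show that it is the unique weak solution, for both functionals. From (4.2), (4.3) and Proposition 4.5,
$$\|u_0\|\le C_1nT^2\rho^{1-r/3},\qquad J(u_0)\le C_1^2n^2T^2\rho^{-2r/3},\qquad\|u(T)\|\ge cnT^2.$$

By (2.5), the oscillation of $\Pi v$ is at most $J(v)/n$. Since $u_0$ has mean zero,
$$\langle u_0,v\rangle\le\|u_0\|_{L^1}J(v)/n\le C\rho^2T^2J(v).$$

Finally, put $n_*=\delta\rho^{r/3-1}/(C_1T^2)$. By hypothesis, $n_*$ is large enough for $[n_*/2,n_*]$ to contain an even integer $n\ge1/\beta$. This choice gives all the assertions. ∎

For $r<3$, take $\rho=\delta/(T\sqrt M)$. Theorems 3.1(i) and 4.6 show that, for all sufficiently large $M$,
$$\sup\big\{\|u(T)\|:\ \|u_0\|\le\delta,\ J(u_0)\le M\big\}\asymp\delta^{r/3}(T^2M)^{(3-r)/6}, \tag{4.12}$$
where the supremum is over weak solutions. For $r=3$ and $T^2\le c\delta$, the error can stay above $c\delta$ while $\|u_0\|_*\to0$. Thus Theorem 3.1(iii) fails at $r=3$.

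**Remark 4.7.** For constant damping, the noise can be bounded and of salt and pepper type. Fix $n$ and $T$, and do not subtract the mean. Then $u_0$ is supported on stripes of total measure at most $2\mu$, and $\|u_0\|_\infty=nT^2B/\kappa$. Hence $\|u(T)\|\ge c\|u_0\|_\infty$, although the corrupted part of the image is arbitrarily small.

## 5. Stopping rules and the discrete damped flow.

We now consider the two kinds of stopping rule discussed in [4]. In the next two results, $J$ is TV or TGV, $J(\bar u)<\infty$, and $\|u_0-\bar u\|\le\delta$.

**Corollary 5.1.** (A priori rules) *If $r\ge3$, $T(\delta)\to0$ and $\delta/T(\delta)\to0$, then any family of weak solutions satisfies $u(T(\delta))\to\bar u$ in $L^2$ and $J(u(T(\delta)))\to J(\bar u)$. If $r<3$ and $\bar u=0$, then for every rule $T(\delta)>0$ there are data whose unique weak solutions satisfy $\|u(T(\delta))\|\ge1/\delta$.*

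*Proof.* The first assertion follows from Theorem 3.1(ii) and lower semicontinuity. For the second, let $\rho\to0$ in Theorem 4.6, separately for each $\delta$. ∎

For the discrepancy principle, fix $\nu>1$. Let $T^*$ be the first time at which $\|u(t)-u_0\|=\nu\delta$, or let $T^*=1$ if there is no such time in $[0,1]$. The bound $\|u(T^*)-\bar u\|\le(\nu+1)\delta$ holds for any continuous curve starting at $u_0$. The meaningful question is whether $u(T^*)$ is regular.

**Corollary 5.2.** (Discrepancy principle) *If $r\ge3$ and $\nu$ is a sufficiently large constant, then every weak solution satisfies $J(u(T^*))\le C(J(\bar u)+\delta^2)$. If $r<3$ and $\bar u=0$, then for every $\nu>1$ and $\delta>0$ the value $J(u(T^*))$ can be arbitrarily large.*

*Proof.* Let $r\ge3$. Let $C_0$ be the constant in the first estimate of Theorem 3.1(ii) for $T\le1$, and take $\nu\ge2C_0+1$. If $T^*<1$, that estimate gives $\delta\le T^*\sqrt{J(\bar u)}$. The second estimate in (ii) gives the claim, both in this case and when $T^*=1$.

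Let $r<3$, and use Theorem 4.6 with $T=1$ and small $\rho$. Then $T^*<1$ and $\|u(T^*)\|\ge(\nu-1)\delta$. Since $u(T^*)\in\mathcal S$ has mean zero, (2.5) gives $J(u(T^*))\ge n(\nu-1)\delta$. Finally, $n\to\infty$ as $\rho\to0$. ∎

On a grid, put $J_\varepsilon(v)=h^N\sum(\varepsilon+|\nabla_hv|^2)^{1/2}$. For $r=0$, the Störmer–Verlet scheme, with $u^0=u_0$ and $v^0=0$, is
$$
\begin{aligned}
v^{k+1/2}&=v^k-\tfrac{\Delta t}2\big(\nabla J_\varepsilon(u^k)+\eta_0v^{k+1/2}\big),\\
u^{k+1}&=u^k+\Delta t\,v^{k+1/2},\\
v^{k+1}&=v^{k+1/2}-\tfrac{\Delta t}2\big(\nabla J_\varepsilon(u^{k+1})+\eta_0v^{k+1/2}\big).
\end{aligned}\tag{5.1}
$$
This is the time stepping of [4] for $p=1$, without the Gaussian filter and with the coefficient evaluated at the current iterate.

**Theorem 5.3.** (Pixel grids) *Let $J=\mathrm{TV}_h$, $0\le r<3$ and $T>0$. For every sufficiently small $h$ there is $u_0\ne0$, supported on at most $C$ adjacent pixel columns, whose unique solution satisfies*
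$$\|u(T)\|\ge c\,h^{-(3-r)/(6+2r)}\|u_0\|.$$
*If $r=0$, the same bound holds for the iterate of (5.1) nearest to time $T$, provided that $\varepsilon$ and $\Delta t$ are sufficiently small, depending on $h$ and $T$.*

*Proof.* Take $n=1$ and $\mu=h/\kappa$, and let $\mu_0,\mu_3\ge1/4$ be multiples of $h$. Since $1/\kappa$ is an integer, all cells end at grid points. Apply Proposition 4.5 with $\rho=(Bh/\kappa)^{3/(6+2r)}$ and with $\eta_0T$ in place of $\eta_0$. Then $u(t)=T^2y(t/T)$ satisfies
$$\|u_0\|\le CT^2\rho^{1-r/3},\qquad\|u(T)\|\ge cT^2.$$
This is the first assertion.

On a fixed grid, the gradients $\nabla J_\varepsilon$ are uniformly bounded, and $J_\varepsilon\to J$ uniformly. The discrete velocities and accelerations in (5.1) are therefore bounded up to time $T$. As $\varepsilon,\Delta t\to0$, every subsequence of the interpolated iterates has a further subsequence that converges uniformly to a $W^{2,\infty}$ solution of (1.1). By Lemma 2.2 and Theorem 2.4, the limit is $u$. ∎

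By contrast, for $r\ge3$ Theorem 3.1(ii) gives $\|u(T)\|\le C\|u_0\|$ on every grid.

## 6. Conclusion.

In this paper, we have shown that the second order TV and TGV flows with constant damping do not have the regularization property, however large the damping is. Among the dampings $\eta_0+r/t$, weak solutions are stable against $L^2$ noise exactly when $r\ge3$. Below this value, (4.12) gives the exact order of the worst error on a constant image. Above it, oscillatory noise is removed at a quantitative rate. Adding a term $r/t$ with $r>3$ to the damping is therefore a simple way to make these flows reliable.

Three questions remain open: the existence of weak solutions for arbitrary data in the continuum, the best exponent $\gamma$ in Theorem 3.1(iii), and whether typical random noise is amplified when $r<3$.
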